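\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\bt}{\bar\tau}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\begin{document}

\title{Transient growth of disagreement in the continuum\\
Hegselmann-Krause model with variable delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best constant in the exponential consensus estimate for the
continuum Hegselmann-Krause model with delay at most $\bt$ and initial opinions
in a fixed ball. Earlier statements give this constant the value one. For a
class of radial influence functions that includes $1/(1+r^2)$, we show that it
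is instead $\exp(\Theta(e^{\kappa\bt}))$ as $\bt\to\infty$, with an explicit
$\kappa>0$. An upper bound of this form holds for every positive, bounded,
Lipschitz influence function. For the same radial class, the largest
amplification of the diameter drops to $\exp(\Theta(\bt))$ if information
arrives in the order in which it was sent. For uniformly distributed delays, we
find the window length at which one regime gives way to the other.
\end{abstract}

\section{Introduction}

The Hegselmann-Krause model \cite{HK} describes agents who move their opinions
towards those of the others. When information takes time to travel, each agent
reacts to opinions held in the past, and one would like to know how much this
delay can hinder agreement.

Consensus was proved for small delays in \cite{CPP,P}, and for constant delays
of any size in \cite{H2}. Continelli and Pignotti \cite{CP}, developing an
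argument of Rodriguez Cartabia \cite{RC}, obtained exponential consensus for all
bounded continuous delays, pointwise or distributed. Decay estimates for other
delayed models have followed, see e.g.\ \cite{CHP,Ci}. Here we ask how strong
the estimate for the continuum models of \cite{CP} can be made.

Let $\psi:\RR^d\times\RR^d\to(0,\infty)$ be bounded, with $K:=\|\psi\|_\infty$,
and Lipschitz in each variable with constant $L>0$. Put $b(x,y):=\psi(x,y)(y-x)$.
The distribution of opinions $\mu_t$ solves
\begin{equation}\label{pde}
\partial_t\mu_t+\operatorname{div}\Big(\mu_t\int b(x,y)\,d\nu_t(y)\Big)=0,
\quad t>0,\qquad \mu_s=g_s,\quad s\in[-\bt,0].
\end{equation}
For a \emph{pointwise} delay, $\nu_t=\mu_{t-\tau(t)}$. As in \cite{CP}, delay
functions are continuous, bounded above by $\bt$ and bounded away from zero; no
constant below depends on their lower bound. We fix the ball $B=\{|x|\le R\}$.
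The initial data $g_s$ are probability measures supported in $B$ and continuous
in $s$ for the $1$-Wasserstein distance. We write $d_X(t):=\diam(\supp\mu_t)$.

\begin{defn}
For $\gamma\ge0$, let $A_\gamma(\bt)\in[1,\infty]$ be the least $A$ such that
\begin{equation}\label{est}
d_X(t)\le A\,e^{-\gamma t}\sup_{s\in[-\bt,0]}d_X(s),\qquad\forall t\ge0,
\end{equation}
for all pointwise delays and all initial data as above.
\end{defn}

Estimate \eqref{est} is stated with $A=1$ and some $\gamma>0$ in
\cite[Theorem 4.1]{CP}, for distributed delays in \cite[Theorem 5.4]{CP}, and
for small delays in \cite[Theorem 3.7]{CPP} (we refer throughout to the arXiv
versions). Haskovec \cite{H1} obtained $A=1$ for normalized weights. On the
other hand, \cite[Section 4.3]{RC} exhibits two Cucker-Smale particles whose
velocities coincide on the initial interval and differ later. For \eqref{pde}
a Dirac mass cannot split, so the question is quantitative. We shall see that
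$A=1$ is false in general, and we determine what replaces it. This correction
concerns the prefactor only. It affects neither convergence to consensus nor the
particle estimate \cite[Theorem 1.1]{CP}, whose prefactor also compares opinions
held at different times.

Set $k(x):=\psi(x,x)$ and $k_0:=\min_Bk$, and let $\lambda\in\RR$ be the least
number such that
\begin{equation}\label{lambda}
\langle b(x,y)-b(x',y),x-x'\rangle\le\lambda|x-x'|^2,\qquad\forall x,x',y\in B.
\end{equation}
Our lower bounds hold under the following assumption.

\medskip\noindent\textbf{(H)} $\psi(x,y)=\tilde\psi(|x-y|)$, where
$\tilde\psi\in C^2([0,\infty))$ is nonincreasing. Moreover, with
$f(r):=r\tilde\psi(|r|)$, the minimum of $f'$ over $[0,2R]$ is attained at some
$r_*\in(0,R)$.

\medskip\noindent
Under (H) we have $k\equiv K$ and $\lambda=-f'(r_*)$. Indeed, the Jacobian of
$z\mapsto\tilde\psi(|z|)z$ is symmetric, with radial eigenvalue $f'(|z|)$ and
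tangential eigenvalue $\tilde\psi(|z|)\ge f'(|z|)$. Below, $c$ and $C$ denote
positive constants depending only on $\psi,R,\gamma$ and, when it appears, on
the parameter $\theta$.

\begin{thm}\label{main}
Let $0\le\gamma<k_0$. If $\lambda+\gamma\le0$, then $A_\gamma(\bt)=1$. If
$\lambda+\gamma>0$, set
\begin{equation}\label{kappa}
\kappa:=\max_{x\in B}\frac{k(x)\,(\lambda+\gamma)}{2\,(k(x)+\lambda)}.
\end{equation}
Then $A_\gamma(\bt)\le\exp(Ce^{\kappa\bt})$ for all $\bt>0$. If in addition
{\rm(H)} holds, then
$$
\exp(c\,e^{\kappa\bt})\le A_\gamma(\bt)\le\exp(C\,e^{\kappa\bt})
$$
for all sufficiently large $\bt$.
\end{thm}

Thus every rate below $k_0$ is available whatever the delay, and the cost of
the delay lies in the constant. The lower bound uses smooth delays and two
equal groups with very close opinions. With unequal groups, the spread can grow
from doubly exponentially small to order one (Proposition \ref{split}).

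In these examples the population repeatedly revisits two extreme past opinions,
which keeps them in memory for an exponentially long time. Between visits it is
held at an unstable equilibrium, where its spread grows. The exponent $\kappa$
comes from balancing this growth against the contraction during the visits.

Such delays deliver information out of order. This was excluded in \cite{CPP},
where $\sup\tau'<1$, but is allowed in \cite{CP}. It is responsible for the
second exponential.

\begin{thm}\label{mono}
Let $A_0^{\uparrow}(\bt)$ be defined like $A_0(\bt)$, but using only delays for
which $t-\tau(t)$ is nondecreasing. Then $A_0^\uparrow(\bt)\le e^{C(1+\bt)}$ for
all $\bt>0$. If {\rm(H)} holds, the constant delay $\tau\equiv\bt$ already gives
$A_0^\uparrow(\bt)\ge e^{\lambda\bt}$ for all $\bt>0$.
\end{thm}

In particular, under (H) with $\lambda>0$, estimate \eqref{est} with $A=1$ fails
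for every $\gamma\ge0$, however small $\bt$ is.

Finally, we consider the \emph{distributed} delay of \cite{CP} with constant
weight, that is, \eqref{pde} with
\begin{equation}\label{distr}
\nu_t=\frac1{\tau_2(t)-\tau_1(t)}\int_{t-\tau_2(t)}^{t-\tau_1(t)}\mu_s\,ds,
\end{equation}
where $\tau_1<\tau_2$ are delay functions. For $\theta\in(0,1)$, let
$A^\theta_\gamma(\bt)$ be the best constant in \eqref{est} over all initial data
and all such delays with $\tau_2-\tau_1\ge\theta\bt$.

\begin{thm}\label{window}
Assume {\rm(H)}, $0\le\gamma<K$ and $\lambda+\gamma>0$, and let
$\theta_*:=\kappa/(K+\kappa)$. If $0<\theta\le\theta_*$, then
$$
\lim_{\bt\to\infty}\frac{\log\log A_\gamma^\theta(\bt)}{\bt}
=\kappa-(K+\kappa)\theta .
$$
If $\theta_*<\theta<1$, then
$(\lambda+\gamma)(1-\theta)\bt\le\log A_\gamma^\theta(\bt)\le C\bt$ for all
sufficiently large $\bt$.
\end{thm}

For example, $\tilde\psi(r)=1/(1+r^2)$ satisfies (H) for $R>r_*=\sqrt3$, with
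$K=1$ and $\lambda=1/8$. The largest amplification of the diameter is then
$A_0(\bt)=\exp(\Theta(e^{\bt/18}))$, and the critical window length is $\bt/19$.

Sect.~\ref{prel} collects estimates valid for both kinds of delay. Theorem
\ref{main} is proved in Sect.~\ref{secmain}, Theorem \ref{mono} in
Sect.~\ref{secmono} and Theorem \ref{window} in Sect.~\ref{secdistr}.

\section{Preliminaries}\label{prel}

Solutions of \eqref{pde} are weak solutions, continuous for the $1$-Wasserstein
distance. The velocity field is continuous, locally Lipschitz in $x$ and of at
most linear growth. By the method of steps the solution exists, is unique, and
is the push-forward of $g_0$ by the flow of this field (see
\cite[Section 8.1]{AGS} and \cite[Theorem 3.5]{CPP}). By a \emph{characteristic}
we mean a trajectory $X$ of the flow that starts in $\supp g_0$.

If $d_X(0)=0$, then $d_X(t)=0$ for all $t\ge0$. So we assume $d_X(0)>0$ and put
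$$
G(t):=\log d_X(t),\qquad \psi_0:=\min_{B\times B}\psi>0.
$$
Several functions below are maxima or minima over characteristics, or over pairs
of them. They are locally Lipschitz, and their derivative, where it exists,
equals the derivative along an extremal characteristic or pair. Differential
inequalities are meant almost everywhere.

\begin{defn}
For $t\ge0$, let $H(t)$ be the closed convex hull of
$\bigcup_{s\in[t-\bt,t]}\supp\mu_s$, and let $D(t):=\diam H(t)$.
\end{defn}

The first lemma is the continuum form of \cite[Lemma 2.1]{CP}.

\begin{lem}\label{hull}
If $t\ge a\ge0$, then $H(t)\subset H(a)\subset B$.
\end{lem}

\begin{proof}
Let $u$ be affine and nonnegative on $H(a)$. Let $m(t)$ be the supremum of
$\max\{-u,0\}$ over the supports of $\mu_s$, $a-\bt\le s\le t$. Along a
characteristic,
\begin{equation}\label{affine}
\frac d{dt}u(X)=\int\psi(X,y)\big(u(y)-u(X)\big)\,d\nu_t(y).
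\end{equation}
For $t\ge a$ this is at least $-Km(t)$ whenever $u(X)\le0$. Hence
$m(t)\le K\int_a^tm$, and $m\equiv0$ by Gronwall's inequality.
\end{proof}

For $p\in B$ and $t\ge0$, define
$$
n_p(t):=\int|y-p|\,d\nu_t(y),\qquad \rho_p(t):=\max_{x\in\supp\mu_t}|x-p|,
\qquad \omega_p:=2L(\rho_p+n_p).
$$

\begin{lem}\label{growth}
We have
\begin{equation}\label{G}
G'\le\lambda,\qquad G'\le-k(p)+\omega_p .
\end{equation}
Moreover, $\int_E\omega_p\le C(1+\int_En_p)$ for every bounded interval
$E\subset[0,\infty)$.
\end{lem}

\begin{proof}
The first inequality follows from \eqref{lambda}. The identity
\begin{equation}\label{identity}
b(x,y)-b(x',y)=-\psi(x',y)(x-x')+\big(\psi(x,y)-\psi(x',y)\big)(y-x)
\end{equation}
gives
\begin{equation}\label{G2}
G'(t)\le\max_{x,x'\in\supp\mu_t}\int\big(-\psi(x',y)+L|y-x|\big)\,d\nu_t(y).
\end{equation}
Here $|y-x|\le\rho_p+|y-p|$ and $\psi(x',y)\ge k(p)-L(\rho_p+|y-p|)$, which
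proves the second inequality. Writing $y-x=(y-p)-(x-p)$ in the velocity field,
we get $\rho_p'\le-\psi_0\rho_p+Kn_p$. Since $\rho_p\le2R$, integration over
$E$ gives the last claim.
\end{proof}

\begin{oss}
If $\gamma>k_0$, then $A_\gamma(\bt)=\infty$. Indeed, take data supported within
a small distance $\epsilon$ of a point where $k=k_0$. Lemma \ref{hull} and
\eqref{identity} give $G'\ge-k_0-4L\epsilon$ at all times.
\end{oss}

The next lemma shows that the population can come very close to an extreme
opinion only after observing opinions near it for a long time.

\begin{lem}\label{approach}
Let $a\ge0$ and $p\in B$, and let $u$ be an affine function with
\begin{equation}\label{u}
|x-p|^2<u(x)\le8R^2+1,\qquad\forall x\in H(a).
\end{equation}
For $t\ge a$ put $\varphi(t):=\min_{\supp\mu_t}u$ and $U(t):=\int u\,d\nu_t$.
Then
\begin{equation}\label{phi}
\varphi'\ge\psi_0U-K\varphi .
\end{equation}
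Moreover, there is $c_0>0$, depending only on $\psi$ and $R$, such that:
\begin{enumerate}
\item[\rm(i)] $\int_E(n_p+\omega_p)\le C(1+\int_E\sqrt\varphi)$ for every
bounded interval $E\subset[a,\infty)$;
\item[\rm(ii)] if $0\le T\le s-a$ and $\varphi(s)\le c_0e^{-k(p)T}$, then
$\int_{s-T}^s\sqrt\varphi\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
Inequality \eqref{phi} follows from \eqref{affine}. Write $k=k(p)$ and
$z=\sqrt\varphi>0$. By \eqref{u}, $n_p\le\sqrt U$, and a minimizing
characteristic is within distance $z$ of $p$. Thus \eqref{affine} also gives
$$
2zz'\ge\psi_0U-\big(k+Lz+L\sqrt U\big)z^2 .
$$
Since $Lz^2\sqrt U\le\psi_0U/2+L^2z^4/(2\psi_0)$ and $z$ is bounded, there is
$C_1=C_1(\psi,R)>0$ with
\begin{equation}\label{z}
z'\ge\frac{\psi_0U}{4z}-\frac k2\,z\,(1+C_1z).
\end{equation}
Therefore $n_p\le\sqrt U\le U/z+z\le4z'/\psi_0+Cz$. Integrating and using Lemma
\ref{growth}, we obtain (i).

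By \eqref{z}, the function $v=1/z+C_1$ satisfies $v'\le kv/2$. Take
$c_0=(2C_1)^{-2}$. Under the assumptions of (ii), for $t\in[s-T,s]$,
$$
\frac1{z(t)}+C_1\ge\frac{e^{-k(s-t)/2}}{z(s)}\ge2C_1 .
$$
Hence $z(t)\le2z(s)e^{k(s-t)/2}$, and $\int_{s-T}^sz\le4\sqrt{c_0}/k_0$.
\end{proof}

We now prepare the examples. Assume (H). Then $f$ is odd, $f'$ is even and
locally Lipschitz, and $f'\le K$. Identify $\RR$ with a line through the origin
in $\RR^d$. Both kinds of delay have the form $\nu_t=\int\mu_s\,\pi_t(ds)$, where
the \emph{kernel} $\pi_t$ is a probability measure on $[t-\bt,t]$. The Dirac
mass $\delta_{x(t)}$ solves \eqref{pde} when
\begin{equation}\label{dirac}
x'(t)=\int f\big(x(s)-x(t)\big)\,\pi_t(ds).
\end{equation}
For such a solution define $\Lambda$ by
$$
\Lambda(0)=0,\qquad\Lambda'(t)=-\int f'\big(x(s)-x(t)\big)\,\pi_t(ds).
$$

\begin{defn}
We call $\pi$ a \emph{step kernel} on $[0,t_*]$ if this interval splits into
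finitely many intervals $(t',t'')$, on each of which $\pi_t$ is a fixed measure
supported in $[t''-\bt,t']$. In the pointwise case this measure must be a Dirac
mass or the average of two Dirac masses. In the distributed case it must be
uniform on an interval of length $\theta\bt$.
\end{defn}

For a step kernel, \eqref{dirac} is a succession of autonomous ODEs, so it has a
unique solution. The passage from step kernels to smooth delays in the next
proof is the chattering argument of control theory \cite{W}.

\begin{lem}\label{linear}
Assume {\rm(H)}. Let $\pi$ be the kernel of an admissible delay, or a step
kernel, on $[0,t_*]$. Let $x$ solve \eqref{dirac}, with a continuous history
satisfying $\max|x|<R$. Then the best constant in \eqref{est}, for the
corresponding class of delays, is at least $e^{\gamma t_*+\Lambda(t_*)}$.
\end{lem}

\begin{proof}
First let $\pi$ come from an admissible delay. The solution with datum
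$g_s=\frac12(\delta_{x(s)+\epsilon}+\delta_{x(s)-\epsilon})$ is
$\mu_t=\frac12(\delta_{x_+(t)}+\delta_{x_-(t)})$. By Gronwall's inequality,
$x_\pm\to x$ uniformly on $[-\bt,t_*]$ as $\epsilon\to0$. Hence
$$
G'(t)=-\frac12\sum_{i\in\{+,-\}}\int\!\!\int_0^1
f'\big(x_i(s)-\xi x_+(t)-(1-\xi)x_-(t)\big)\,d\xi\,\pi_t(ds)
$$
converges uniformly to $\Lambda'(t)$. Since $d_X=2\epsilon$ on $[-\bt,0]$, the
claim follows.

Now let $\pi$ be a step kernel. Replace each average of two Dirac masses by a
rapid alternation between them. We obtain a piecewise continuous delay $\tau$
with values in $[0,\bt]$. In the distributed case we have directly a piecewise
continuous $\tau_1$ with values in $[0,(1-\theta)\bt]$, and
$\tau_2=\tau_1+\theta\bt$. Approximate $\tau$, or $\tau_1$, almost everywhere by
smooth positive functions with the same upper bound. This gives smooth
admissible delays whose kernels satisfy
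$\pi^j_t(ds)\,dt\rightharpoonup\pi_t(ds)\,dt$ for $0\le t\le t_*$.

Let $x^j$ be the corresponding solutions of \eqref{dirac}, with the given
history. They are bounded by $R$ and equi-Lipschitz on $[0,t_*]$. Every uniform
limit of a subsequence solves the integrated form of \eqref{dirac} with kernel
$\pi$, and so equals $x$. Thus $x^j\to x$ uniformly and
$\Lambda^j(t_*)\to\Lambda(t_*)$. The first case concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{secmain}

If $\lambda+\gamma\le0$, the claim follows from \eqref{G}. So let
$0\le\gamma<k_0$ and $\lambda+\gamma>0$; in particular $\lambda+k>0$ on $B$.
To reuse the arguments in Sect.~\ref{secdistr}, we carry along the parameters
$$
w:=\theta\bt,\qquad h:=\varepsilon\bt,\qquad P:=\bt-w .
$$
\emph{For pointwise delays, $\theta=\varepsilon=0$, so that $w=h=0$ and
$P=\bt$.} For distributed delays, $0<\varepsilon\le\theta<1$. Constants written
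$C$ do not depend on $\varepsilon$, while those written $C_\varepsilon$ may.

\subsection{The upper bound}

We show that the diameter can grow over a period of length $P$ only if $D$
decreases. For $a\ge0$ let
$$
\eta_a:=D(a)^2-D(a+7\bt)^2 ,
$$
and choose $p,q\in H(a+7\bt)$ with $|p-q|=D(a+7\bt)$. If $\eta_a<\eta\le1$, put
$$
u(x):=\eta+2\langle p-x,p-q\rangle .
$$
Then $u(p)=\eta$. Also \eqref{u} holds, because for $x\in H(a)$
$$
D(a)^2\ge|x-q|^2=|x-p|^2-2\langle p-x,p-q\rangle+D(a+7\bt)^2 .
$$
Let $\varphi$ be as in Lemma \ref{approach}. We need the following property,
which says that the population returns regularly near $p$.

\medskip\noindent\textbf{(V)} There is $M=M(\psi,R,\varepsilon)$ such that, for
all these choices, the closed set
$$
\mathcal S:=\Big\{s\ge a:\ \min_{[s,s+h]}\varphi\le M\eta,\quad
\int_s^{s+w}\varphi\le M\eta h\Big\}
$$
meets $[t_1,t_1+P+h]$ for every $t_1\in[a,a+4\bt]$.

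\medskip\noindent
For pointwise delays, (V) holds with $M=1$. Indeed, $p\in H(t_1+\bt)$ by Lemma
\ref{hull}, so $\min_{[t_1,t_1+\bt]}\varphi=\min_{H(t_1+\bt)}u\le\eta$.

\begin{prop}\label{upper}
Assume {\rm(V)}. If $\varepsilon$ is small enough and $\bt$ is large enough,
independently of the delay and the data, then
$$
G(t)-G(0)+\gamma t\le C_\varepsilon\big(\bt+e^{\kappa P-k_0w+Ch}\big),
\qquad\forall t\ge0 .
$$
\end{prop}

\begin{proof}
Fix $a\ge0$, and put $I=[a+2\bt,a+2\bt+P]$ and $\Delta_a=\int_I(G'+\gamma)$. We
claim that
\begin{equation}\label{claim}
\Delta_a\le C_\varepsilon\big(\bt+e^{\kappa P-k_0w+Ch}\big)\,\eta_a .
\end{equation}
This suffices. Indeed, $D$ is nonincreasing, so
$\sum_{j\ge0}\eta_{jP}\le4R^2\lceil7/(1-\theta)\rceil$. We sum \eqref{claim}
over $a=jP$, and use $G'\le\lambda$ on $[0,2\bt]$ and on the last, incomplete
interval.

\emph{Step 1: two easy cases.} Let $D_*=(k_0-\gamma)/(4L)$. If $D(a)\le D_*$,
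then $\omega_p\le4LD_*$ on $I$, and $\Delta_a\le0$ by \eqref{G}. Next fix
$\eta_*>0$ with $\eta_*\le\min\{1,D_*^2/2,c_0/M\}$ and, in the distributed case,
$M\eta_*\le\varepsilon$. If $\eta_a\ge\eta_*$, then
$\Delta_a\le(\lambda+\gamma)\bt\le C_\varepsilon\bt\eta_a$. We may therefore
assume $D(a)>D_*$ and take any $\eta\in(\eta_a,\eta_*)$. In particular,
$|p-q|\ge D_*/2$.

\emph{Step 2: the time spent near $p$.} Put
$$
Z:=\log\frac{c_0}{M\eta}>0,\qquad T:=\min\{\bt,\,Z/k(p)\},\qquad
E_s:=[s+h-T,\,s+w].
$$
Let $s\in\mathcal S$ with $s\ge a+T$, and choose $s'\in[s,s+h]$ with
$\varphi(s')\le M\eta$. Then $E_s$ is covered by $[s'-T,s']$ and $[s,s+w]$. The
integral of $\sqrt\varphi$ over the first interval is at most $C$, by Lemma
\ref{approach}(ii). Over the second it is at most $\sqrt{wM\eta h}\le h$, by the
Cauchy-Schwarz inequality. So Lemma \ref{approach}(i) gives
\begin{equation}\label{Es}
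\int_{E_s}(n_p+\omega_p)\le C(1+h).
\end{equation}

The intervals $E_s$ and $I$ have the same left endpoint when
$s=s_0:=a+2\bt+T-h$. Let $s_1\le s_0\le s_2$ be the points of $\mathcal S$
nearest to $s_0$ on either side. By (V) they exist, $s_2-s_1\le P+h$, and
$s_1\ge s_0-P-h\ge a+T$. Put $V_p:=I\cap(E_{s_1}\cup E_{s_2})$.

If $E_{s_2}\subset I$, then $|V_p|\ge w+T-h$. Otherwise $I\setminus V_p$ lies in
the gap between $E_{s_1}$ and $E_{s_2}$, whose length is at most
$\max\{0,P+2h-w-T\}$. Since $w+\bt-2h\ge P$, in both cases we obtain
\begin{equation}\label{Vp}
|V_p|\ge\min\Big\{P,\ w-2h+\frac Z{k(p)}\Big\},\qquad
\int_{V_p}(n_p+\omega_p)\le C(1+h).
\end{equation}
Exchanging $p$ and $q$ gives a set $V_q\subset I$ with the analogous properties.

\emph{Step 3: conclusion.} If $|V_p|=P$ or $|V_q|=P$, then by \eqref{G}
$$
\Delta_a\le-(k_0-\gamma)(1-\theta)\bt+C(1+\varepsilon\bt)\le0
$$
for $\varepsilon$ small and $\bt$ large. Otherwise both minima in \eqref{Vp} are
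given by their second entries. Since $n_p+n_q\ge|p-q|\ge D_*/2$, we have
$|V_p\cap V_q|\le C(1+h)$. Use the second inequality of \eqref{G} on $V_p$ and
on $V_q\setminus V_p$, and the first one on the rest of $I$. This gives
$$
\Delta_a\le(\lambda+\gamma)P
-\sum_{x\in\{p,q\}}\frac{\lambda+k(x)}{k(x)}\big(k(x)w+Z\big)+C(1+h).
$$
By \eqref{kappa}, $(\lambda+k(x))/k(x)\ge(\lambda+\gamma)/(2\kappa)$. Using also
$v\le e^v$ for real $v$, we find
$$
\Delta_a\le\frac{\lambda+\gamma}\kappa\big(\kappa P-k_0w-Z+C(1+h)\big)
\le CM\eta\,e^{\kappa P-k_0w+Ch}.
$$
Letting $\eta\downarrow\eta_a$ proves \eqref{claim}.
\end{proof}

For pointwise delays we obtain $\log A_\gamma(\bt)\le Ce^{\kappa\bt}$ when $\bt$
is large. Extending initial data backwards by a constant shows that $A_\gamma$
is nondecreasing in $\bt$. So the bound holds for all $\bt>0$.

\subsection{The lower bound}\label{construction}

Assume (H) and $\kappa(1-\theta)>K\theta$; the latter is automatic for pointwise
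delays. We construct a step kernel. Freezing the delayed argument at a past
extremum is a familiar device from the $3/2$ stability theory of Myshkis and
Yorke (see \cite{Y}). Here we combine it with a phase of expansion.

With a constant $C_*>0$ to be chosen, define $T$ and $\ell$ by
$$
KT=\kappa P-Kw-C_*,\qquad\ell=T+w .
$$
Since $\gamma<K$, we have $\kappa<K/2$. Thus $T$ and $P-2\ell$ tend to infinity
with $\bt$, which we take large. For $n\ge-1$ let
$$
J_n^+:=[nP+T,\ nP+\ell],\qquad J_n^-:=J_n^++\ell .
$$
For pointwise delays these are single points, and the uniform measures on them
are Dirac masses.

We also fix an amplitude $r_0$ and a tolerance $\sigma$. In the pointwise case,
$r_0=(r_*+R)/2$ and $\sigma=r_0-r_*$. In the distributed case, $r_0=r_*$ and
$\sigma=1/\bt$. Choose a continuous history with $|x|\le r_0$, $x(0)=0$ and
$x=\pm r_0$ on $J_{-1}^\pm$. For any step kernel the solution of \eqref{dirac}
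stays in $[-r_0,r_0]$, since the field never points outwards at the endpoints.

On the period $[nP,(n+1)P]$, $n\ge0$, the kernel goes through four phases.
\begin{enumerate}
\item For a time $\ell$, it is uniform on $J^+_{n-1}$.
\item For a further time $\ell$, it is uniform on $J^-_{n-1}$.
\item It is then uniform on $J_n^+$, until $x$ reaches $0$.
\item For the rest of the period it is a measure $\pi$, supported in
$[nP+T,nP+2\ell]$, with
\begin{equation}\label{balance}
\int f(x(s))\,\pi(ds)=0,\qquad-\int f'(x(s))\,\pi(ds)\ge\lambda-C/\bt .
\end{equation}
\end{enumerate}
The largest delay in phases 1 and 2 is $P+w=\bt$, and in phases 3 and 4 it is at
most $P$. So the support condition for step kernels holds. We now check that
phases 3 and 4 can be carried out for many periods.

As $1/\tilde\psi$ is Lipschitz on $[0,2R]$, there is $\beta>0$ with
$f(r)\ge Kr/(1+\beta r)$ on this interval. Put
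$$
C_2:=2Re^{2R\beta},\qquad r_n:=r_0-nC_2e^{-KT},\qquad
n_*:=\lfloor\sigma e^{KT}/C_2\rfloor .
$$
For $n\le n_*$ we have $r_n\ge r_0-\sigma\ge r_*/2$. Let $n<n_*$, and suppose
that $\pm x\ge r_n$ on $J_{n-1}^\pm$, which is true for $n=0$. In phase 1 the
function $\zeta=r_n-x$ satisfies $\zeta'\le-K\zeta/(1+\beta\zeta)$ wherever it
is positive, that is, $(\log\zeta+\beta\zeta)'\le-K$. Phase 2 is symmetric.
Therefore, for $0\le t\le\ell$,
\begin{equation}\label{transit}
x(nP+t)\ge r_n-C_2e^{-Kt},\qquad x(nP+\ell+t)\le-r_n+C_2e^{-Kt}.
\end{equation}
In particular $\pm x\ge r_{n+1}$ on $J_n^\pm$, which continues the induction.

Phase 3 starts with $x<0$, and $x'\ge\psi_0r_*/2$ as long as $x\le0$. So it
lasts at most $2R/(\psi_0r_*)$, which is less than $P-2\ell$.

Consider phase 4 for pointwise delays. Since $r_{n+1}\ge r_*$, there are times
$s_\pm$ in phase 2 with $x(s_\pm)=\pm r_*$. The measure
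$\pi=\frac12(\delta_{s_+}+\delta_{s_-})$ satisfies \eqref{balance}, with no
error term. For distributed delays, \eqref{balance} is verified in
Sect.~\ref{secdistr}.

In phase 4 we have $x\equiv0$ and $\Lambda'\ge\lambda-C/\bt$. In the other
phases $\Lambda'\ge-K$. Since $2(\lambda+K)\kappa=K(\lambda+\gamma)$, over one
period $\gamma t+\Lambda(t)$ increases by at least
$$
(\lambda+\gamma)P-2(\lambda+K)\ell-C=\frac{2(\lambda+K)}K\,C_*-C ,
$$
where $C$ does not depend on $C_*$. Choose $C_*$ so that this is at least $1$.
Lemma \ref{linear}, with $t_*=n_*P$, shows that the logarithm of the best
constant is at least
\begin{equation}\label{lower}
n_*\ge c\,\sigma\,e^{\kappa P-Kw}.
\end{equation}
For pointwise delays this is $ce^{\kappa\bt}$, and Theorem \ref{main} is proved.
\qed

\medskip
The same construction produces a macroscopic disagreement.

\begin{prop}\label{split}
Assume {\rm(H)} and $\lambda>0$, and let $\kappa=K\lambda/(2K+2\lambda)$. For
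every large $\bt$ there are a smooth pointwise delay, an initial datum with two
atoms and a time $t_*\ge c\bt e^{\kappa\bt}$ such that
$$
\sup_{s\in[-\bt,0]}d_X(s)\le\exp(-ce^{\kappa\bt}),\qquad d_X(t_*)\ge c .
$$
\end{prop}

\begin{proof}
Use the construction with $\gamma=0$, and let $t_*=n_*P$. In each of phases
1--3, $x$ approaches a fixed target at exponential rate at least $\psi_0$. As
$f'(r)\ge K-C|r|$, in these phases $\Lambda(t)\le\Lambda(nP)-K(t-nP)+C$. In
phase 4, $\Lambda'=\lambda>0$. Since $\Lambda$ gains at least $1$ per period,
$$
\int_0^{t_*}e^{\Lambda}\le C\sum_{n=0}^{n_*}e^{\Lambda(nP)}\le Ce^{\Lambda(t_*)} .
$$
Let $y$ solve $y'=\int f(x(s)-y)\,\pi_t(ds)$ with
$y(0)=e^{-\Lambda(t_*)}\le e^{-n_*}$. Then $|y|\le r_0$, and $\xi=y-x>0$
satisfies $\xi'\ge\Lambda'\xi-C\xi^2$. Thus $(e^\Lambda/\xi)'\le Ce^\Lambda$,
and integration gives $1/\xi(t_*)\le C$.

Now take the smooth delays $\pi^j$ from the proof of Lemma \ref{linear}, and the
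data $g_s=(1-\frac1j)\delta_{x(s)}+\frac1j\delta_{x(s)+y(0)}$. These are
supported in $B$ when $\bt$ is large. By the same compactness and uniqueness
argument, the two atoms converge to $x$ and $y$ uniformly on $[0,t_*]$. A large
$j$ gives the claim.
\end{proof}

\section{Order-preserving time delays}\label{secmono}

When $t-\tau(t)$ is nondecreasing, a concentrated population pursues its own
past path without ever running through it backwards. Pursuit shortens paths, as
in Bruckstein's model of ant trails \cite{B}. We use a quantitative form of this
idea.

\begin{proof}[Proof of Theorem \ref{mono}]
Let $S,\delta>0$ be constants to be chosen. Suppose that $d_X\le\delta$ on
$[0,t_1]$, where $t_1\ge\bt$. Fix a characteristic $X$, and on $[\bt,t_1]$ put
$Y(t)=X(t-\tau(t))$ and $W=Y-X$. Since $Y(t)\in\supp\nu_t$, we have
$$
X'=\alpha W+\zeta,\qquad
\alpha(t):=\int\psi(X,y)\,d\nu_t(y)\in[\psi_0,K],\qquad|\zeta|\le K\delta .
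$$
Moreover, by \eqref{G2},
\begin{equation}\label{GW}
G'\le-\psi_0+L(|W|+2\delta).
\end{equation}
Let $\mathcal L=\int_{\bt}^{t_1}\alpha|W|$. As $t-\tau(t)$ is nondecreasing, $Y$
has bounded variation, with
\begin{equation}\label{var}
\operatorname{Var}Y\le\int_0^{t_1}|X'|\le2RK\bt+\mathcal L+K\delta t_1 .
\end{equation}
With $\Phi(t)=\int_{\bt}^t\alpha$, variation of constants gives
$$
W(t)=e^{-\Phi(t)}W(\bt)
+\int_{\bt}^te^{-(\Phi(t)-\Phi(s))}\big(dY(s)-\zeta(s)\,ds\big).
$$
In the integral against $dY$, write $e^{-v}=\chi(v)+e^{-S}\mathbf 1_{[0,S]}(v)$.
Here $\chi\ge0$ and $\int_0^\infty\chi=1-Se^{-S}$. The second summand
contributes $e^{-S}$ times an increment of $Y$, hence at most $2Re^{-S}$ in
norm. Multiplying by $\alpha(t)$ and integrating, we get from Fubini's theorem
$$
\mathcal L\le2R+K\delta t_1+(1-Se^{-S})\operatorname{Var}Y+2RKe^{-S}t_1 .
$$
Together with \eqref{var}, this yields
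$$
\mathcal L\le\frac{2Re^S}S(1+K\bt)+\frac{2K(R+\delta e^S)}S\,t_1 .
$$
Choose $S$ large and then $\delta$ small, so that
$2L\delta+2KL(R+\delta e^S)/(\psi_0S)\le\psi_0$. Integrating \eqref{GW}, and
using $G'\le\lambda$ on $[0,\bt]$, we obtain
\begin{equation}\label{boot}
d_X(t_1)\le e^{C_3(1+\bt)}d_X(0),
\end{equation}
with $C_3=C_3(\psi,R)\ge|\lambda|$. This is also true for $t_1\le\bt$.

If $d_X(0)<\delta e^{-C_3(1+\bt)}$, then by \eqref{boot} $d_X$ never reaches
$\delta$, and \eqref{boot} holds for all $t_1$. Otherwise
$d_X(t)\le2R\le2R\delta^{-1}e^{C_3(1+\bt)}d_X(0)$. The upper bound follows.

For the lower bound assume (H), take $\tau\equiv\bt$, and solve \eqref{dirac}
with the histories $x^j(s)=r_*\tanh(j\sin js)$. On $[0,\bt]$ the measures
$\delta_{x^j(t-\bt)}\,dt$ converge weakly to
$\frac12(\delta_{r_*}+\delta_{-r_*})\,dt$. As in Lemma \ref{linear}, $x^j$
converges uniformly on $[0,\bt]$ to the solution of
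$$
x'=\tfrac12\big(f(r_*-x)+f(-r_*-x)\big),\qquad x(0)=0,
$$
which is $x\equiv0$. Hence $\Lambda^j(\bt)\to-f'(r_*)\bt=\lambda\bt$, and Lemma
\ref{linear} completes the proof.
\end{proof}

\section{Distributed time delay}\label{secdistr}

We now consider \eqref{distr} with $\tau_2-\tau_1\ge w=\theta\bt$, and call
$[t-\tau_2(t),t-\tau_1(t)]$ the \emph{window} at time $t$. An extreme opinion
now survives only if it is held throughout an interval of length about $w$. This
is the content of (V).

\begin{lem}\label{visits}
If $0<\varepsilon\le\theta$ and $h=\varepsilon\bt\ge2$, then {\rm(V)} holds with
$M=C/\varepsilon^2$.
\end{lem}

\begin{proof}
Fix $t_1\in[a,a+4\bt]$, and set $t_2=t_1+\bt+h$ and
$$
m:=\frac1{\bt}\,\min_{s\in[t_1,\,t_1+P+h]}\int_s^{s+w}\varphi .
$$
The quantity $U(t)$ is at least the average of $\varphi$ over the window at time
$t$. Hence $U(t)\ge m$ whenever this window lies in $[t_1,t_2]$. This is the
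case for $t\in[t_2-h,t_2]$. By \eqref{phi},
$$
\varphi\ge c_1m\quad\text{on }Q:=[t_2-h/2,\,t_2],\qquad
c_1:=\psi_0(1-e^{-K})/K\le1 .
$$
Put $m'=\psi_0c_1m\varepsilon/(2K)$. We claim that $\varphi\ge m'$ on
$[t_2,\infty)$. For $t\ge t_2$, let $v(t)$ be the maximum of
$\max\{m'-\varphi,0\}$ over $[t_2-h/2,t]$. Then $v(t_2)=0$. Consider $t>t_2$
with $\varphi(t)<m'$.

\emph{Case I: the window starts before $t_2-h/2$.} It then either lies in
$[t_1,t_2]$ or contains $Q$. So $U(t)\ge c_1m\varepsilon/2$, and
$\varphi'(t)\ge0$ by \eqref{phi}.

\emph{Case II: the window starts at or after $t_2-h/2$.} Then $u\ge m'-v(t)$ on
$\supp\nu_t$, and $\varphi'(t)\ge-Kv(t)$ by \eqref{affine}.

It follows that $v(t)\le K\int_{t_2}^tv$, so $v\equiv0$, as claimed. Since
$t_2\le a+6\bt$, we get $u\ge m'$ on $H(a+7\bt)$. In particular
$m'\le u(p)=\eta$. Thus, for a minimizing $s$,
$$
\int_s^{s+w}\varphi=m\bt\le C\eta h/\varepsilon^2 .
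$$
As $h\le w$, also $\min_{[s,s+h]}\varphi\le C\eta/\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
Let $\kappa_\theta:=\kappa-(K+\kappa)\theta$, so that
$\kappa P-Kw=\kappa_\theta\bt$. By Lemma \ref{visits} and Proposition
\ref{upper}, for every small $\varepsilon>0$ and all large $\bt$,
\begin{equation}\label{d1}
\log A_\gamma^\theta(\bt)\le
C_\varepsilon\big(\bt+e^{(\kappa_\theta+C\varepsilon)\bt}\big).
\end{equation}

Next, take a continuous history with $|x|\le r_*$ and $x(0)=0$. On $[-w,0]$, let
it be odd about $-w/2$, with $|x|=r_*$ outside a set of arbitrarily small
measure. For $t\in[0,P]$ let $\pi_t$ be uniform on $[-w,0]$. This is a step
kernel, $x\equiv0$ on $[0,P]$, and $\Lambda'$ is arbitrarily close to $\lambda$.
By Lemma \ref{linear},
\begin{equation}\label{d2}
\log A_\gamma^\theta(\bt)\ge(\lambda+\gamma)(1-\theta)\bt .
\end{equation}
Estimates \eqref{d1} and \eqref{d2} prove the theorem for $\theta\ge\theta_*$.

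For $\theta<\theta_*$ we use the construction of Sect.~\ref{construction}, with
$r_0=r_*$ and $\sigma=1/\bt$. It remains to verify \eqref{balance}. Slide an
interval of length $w$ from $J_n^+$ to $J_n^-$. The average of $f(x(\cdot))$
over it changes sign, so it vanishes for some position $J$. Let $\pi$ be uniform
on $J$. On $J_n^+$ we have $|x-r_*|\le\sigma$, while \eqref{transit} gives
$$
0\le x(nP+\ell+t)+r_*\le\sigma+C_2e^{-Kt},\qquad0\le t\le\ell .
$$
Hence
$$
\int\big||x(s)|-r_*\big|\,\pi(ds)\le\sigma+\frac{C_2}{Kw}\le\frac C{\bt}.
$$
Since $f'$ is even and locally Lipschitz, \eqref{balance} follows. Now
\eqref{lower} gives
$\log A_\gamma^\theta(\bt)\ge c\,\bt^{-1}e^{\kappa_\theta\bt}$. Together with
\eqref{d1}, in which $\varepsilon$ is arbitrarily small, this proves the
theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in
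Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser,
2008.

\bibitem{B} A. M. Bruckstein, Why the ant trails look so straight and nice,
\emph{Math. Intelligencer} 15 (1993), no.~2, 59--62.

\bibitem{CPP} Y.-P. Choi, A. Paolucci and C. Pignotti, Consensus of the
Hegselmann-Krause opinion formation model with time delay, arXiv:1909.02795.

\bibitem{Ci} C. Cicolani, Flocking and mean-field analysis of delayed
leader-follower Cucker-Smale system, arXiv:2606.18116.

\bibitem{CHP} E. Continelli, J. Haskovec and C. Pignotti, Consensus and flocking
with transmission and reaction delays, arXiv:2604.18848.

\bibitem{CP} E. Continelli and C. Pignotti, Consensus for the Hegselmann-Krause
model with time variable time delays, arXiv:2206.12151 (version of June 2022).

\bibitem{H1} J. Haskovec, A simple proof of asymptotic consensus in the
Hegselmann-Krause and Cucker-Smale models with renormalization and delay,
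arXiv:2005.13589.

\bibitem{H2} J. Haskovec, Direct proof of unconditional asymptotic consensus in
the Hegselmann-Krause model with transmission-type delay, arXiv:2010.14071.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded
confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.}
5 (2002), no.~3.

\bibitem{P} A. Paolucci, Convergence to consensus for a Hegselmann-Krause-type
model with distributed time delay, arXiv:2005.08030.

\bibitem{RC} M. Rodriguez Cartabia, The Cucker-Smale model with time delay,
arXiv:2008.09530.

\bibitem{W} J. Warga, \emph{Optimal Control of Differential and Functional
Equations}, Academic Press, 1972.

\bibitem{Y} J. A. Yorke, Asymptotic stability for one dimensional
differential-delay equations, \emph{J. Differential Equations} 7 (1970),
189--202.

\end{thebibliography}

\end{document}
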